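# Minimax Sample Complexity of Inverse LQR with Off-Policy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much off-policy data is needed to recover a cost matrix that explains a given linear quadratic regulator (LQR) when the dynamics are unknown. Any cost that makes the expert optimal is accepted, so non-identifiability is not penalized. For single-input plants with $n\ge4$ states, accuracy $\epsilon$ takes on the order of $\epsilon^{-(4\lfloor n/2\rfloor-4)}$ samples in the worst case. The exact local exponent is also found at every single-input plant, in terms of its zeros on the unit circle. With $2\le m<n$ inputs, no finite number of samples suffices in the worst case, and the plants responsible are characterized. If a cost $Q\succeq\lambda I$ is known to exist and $3\le m<n$, the worst-case sample complexity is of order $\lambda^{-2}+\epsilon^{-2}$. The upper bounds hold for any persistently exciting data at any noise level. The lower bounds hold for every algorithm, including those that choose their inputs adaptively.

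## I. INTRODUCTION

Inverse reinforcement learning (IRL) seeks the objective behind an observed optimal policy. The objective is worth more than the policy, because it can be interpreted and reused under other dynamics. For linear systems the question goes back to Kalman [2].

Recent work treats unknown dynamics. Li, Cao, Liu and Xie [1] consider a learner that knows the expert's gain and observes a noisy off-policy trajectory. Their algorithm takes one interior-point step per sample. At a large signal-to-noise ratio, the duality gap of its data-based program decays as $O(1/t)$. This leaves open how close the estimate is to a cost that explains the expert on the true plant, and how close any estimate can be.

Other guarantees address different questions. Zhang and Ringh [3] characterize the non-uniqueness of the cost and estimate the gain consistently when the dynamics are known. Nguyen and Dao [4] give an off-policy convex formulation that is exact for noise-free data. Yu and Ni [5] prove error bounds for a finite-horizon problem under an injectivity condition.

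Neighboring problems suggest that $\epsilon^{-2}$ samples should suffice. Up to logarithms, this is the dependence on accuracy for IRL in finite Markov decision processes [6], [7] and for the gain in forward LQR [8]. In the hard identification problems of [9], weak controllability inflates the constant but leaves this power unchanged.

We show that inverse LQR behaves differently, even in arbitrarily small neighborhoods of a fixed controllable plant. The contributions are as follows.

- The worst-case sample complexity is determined for every number of states $n$ and inputs $m$ (Theorem 3):

| Setting | Order of the number of samples |
|---|---|
| $m=n$, or $m=1$ and $n\le3$ | $\epsilon^{-2}$ |
| $m=1$, $n\ge4$ | $\epsilon^{-(4\lfloor n/2\rfloor-4)}$ |
| $2\le m<n$ | infinite |
| $3\le m<n$, with a cost $Q\succeq\lambda I$ | $\lambda^{-2}+\epsilon^{-2}$ |

- The exact local minimax rate is found at every single-input plant (Theorem 1). At the zeros $\pm1$, it depends on the parity of the multiplicity.
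- For any number of inputs, a necessary and sufficient condition is given for locally uniform learning (Theorem 2). Learning can fail even among plants whose cost is unique.

Several classical ideas are used. The statistical reduction follows Le Cam's two-point method and the modulus of continuity of [10]. Our fixed-neighborhood rates resemble those for finite mixtures [11]. Single-input cost sets are Gram spectrahedra [12]. Extremal Riccati solutions and their continuity are studied in [13], [14], and the generic absence of zeros in non-square systems in [15]. Subtracting a minimum and rescaling is in the spirit of [16]. The forms of these ideas that we need are proved below.

Section II states the problem and Section III reduces it to a deterministic one. Sections IV and V treat single-input and multi-input plants. Section VI gives the worst cases, and Section VII concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, applied to polynomials through their coefficients. $\mathbb T$ is the unit circle, $\dot f$ is a derivative, and $f[y_0,\dots,y_j]$ is a divided difference. Positive constants $c,C$ may change from line to line. They do not depend on $t$, $\eta$, $\lambda$, or the point in the compact set under discussion. We write $a\asymp b$ if $cb\le a\le Cb$. Rates in $t$ refer to large $t$.

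## II. Problem Formulation

Consider the plant
$$x_{i+1}=Ax_i+Bu_i+w_i,\qquad x_0=0, \tag{1}$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. An expert uses the stabilizing feedback $u=-Kx$ that minimizes the long-run average of $x^\top Qx+\|u\|^2$. The gain $K$ is known, fixed, and of full row rank. Both $\theta=[A\ B]$ and $Q\succeq0$ are unknown.

Let $F=A-BK$ be stable. The algebraic Riccati equation (ARE) says that $K$ is optimal for $Q$ exactly when
$$P=F^\top PF+Q+K^\top K,\qquad B^\top PF=K. \tag{2}$$
The first equation defines $P$ as an affine function of $Q$. Let $\mathcal S(\theta)$ be the set of $Q\succeq0$ satisfying (2).

**Definition 1.** The set $\mathcal A$ of *admissible plants* consists of those $\theta$ for which $(A,B)$ is controllable, $A$ is invertible, $F$ is stable, and $\mathcal S(\theta)\ne\emptyset$. A *class* is a nonempty compact subset of $\mathcal A$. Neighborhoods and interiors are relative to $\mathcal A$.

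Sampled-data systems have invertible $A$, as is also assumed in [3]. By (2), $A=(I+BB^\top P)F$. Hence $F$ is invertible on $\mathcal A$, and $B$ has rank $m$.

**Assumption 1.** The $w_i$ are i.i.d. with mean zero and $\|w_i\|\le\kappa$. They have a density whose square root is Lipschitz. The inputs are $u_i=-Kx_i+v_i$ with $\|v_i\|\le\bar v$, where $v_i$ is produced from past data by a possibly randomized *probing rule*. The constants $\kappa,\bar v>0$ are arbitrary.

**Definition 2 (PE condition).** Put $z_i=(x_i,u_i)$ and $\Lambda_t=\frac1t\sum_{i<t}z_iz_i^\top$. A rule is *persistently exciting* (PE) on $\Theta$ if $\inf_{\theta\in\Theta}\Pr_\theta(\Lambda_t\succeq\gamma I)\to1$ for some $\gamma>0$.

I.i.d. probing with mean zero and positive definite covariance is PE on every class (Appendix B).

**Problem 1.** For a class $\Theta$, let $R_t(\Theta)$ be the infimum of those $\epsilon$ for which some probing rule and some estimator $\hat Q_t$, based on $t$ transitions, satisfy
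$$\Pr{}_\theta\big(\operatorname{dist}(\hat Q_t,\mathcal S(\theta))\le\epsilon\big)\ge\tfrac34\quad\text{for all }\theta\in\Theta.$$
Determine the order of $R_t(\Theta)$.

**Remark 1.** Every upper bound below is achieved under any given PE rule, so the learner need not control the data. The lower bounds also apply to the harder task of estimating all of $\mathcal S(\theta)$ in Hausdorff distance, which is the criterion of [6].

## III. Reduction to a Deterministic Problem

### A. Frequency-Domain Formulation

Let $G(z)=(zI-F)^{-1}B$. On $\mathbb T$, define
$$\mathcal L_\theta Q=G^*QG,\qquad \Pi_\theta=I+KF^{-1}B-(I-KG)^*(I-KG).$$
Part (a) of the next lemma combines Kalman's identity [2] with the ambiguity described in [3]. The proof is in Appendix A.

**Lemma 1.**

(a) Let $(A,B)$ be controllable and let $F$ be stable and invertible. A symmetric $Q$ satisfies (2) if and only if $\mathcal L_\theta Q=\Pi_\theta$. The kernel of $\mathcal L_\theta$ is
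$$\mathcal N=\{X-A^\top XA:\ X=X^\top,\ XB=0\},$$
which does not depend on the gain.

(b) The map $\mathcal S$ is locally bounded and has a closed graph. The set $\mathcal A$ is locally compact.

The next lemma turns a perturbation of the cost into a perturbation of the plant that leaves the expert's gain unchanged.

**Lemma 2.** Fix $\theta_0\in\mathcal A$ and put $\mathcal G(\Pi)=\{Q\succeq0:\mathcal L_{\theta_0}Q=\Pi\}$. Near $\Pi_{\theta_0}$ in the range of $\mathcal L_{\theta_0}$, there are smooth maps $\theta(\Pi)$ and $T(\Pi)$, equal to $\theta_0$ and $I$ at $\Pi_{\theta_0}$, such that
$$\mathcal S(\theta(\Pi))=T(\Pi)^\top\mathcal G(\Pi)\,T(\Pi).$$
The plant $\theta(\Pi)$ is admissible whenever $\mathcal G(\Pi)\neq\emptyset$.

*Proof.* Write $\theta_0=[A\ B]$. Choose an affine right inverse $\Pi\mapsto Q_\Pi$ of $\mathcal L_{\theta_0}$ that sends $\Pi_{\theta_0}$ into $\mathcal S(\theta_0)$. There the ARE has the invertible linearization $X\mapsto X-F^\top XF$. The implicit function theorem gives a smooth gain $K_\Pi$ near $K$ that satisfies (2) for $(A,B,Q_\Pi)$.

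By Lemma 1(a), the symmetric matrices with this gain form $Q_\Pi+\mathcal N=\mathcal L_{\theta_0}^{-1}(\Pi)$. Set $T=I+K_\Pi^\dagger(K-K_\Pi)$, so that $K_\Pi T=K$. The change of coordinates $\theta(\Pi)=[T^{-1}AT\ \ T^{-1}B]$ gives the claim. ∎

### B. Statistical Bounds

For a map $\mathcal F$ whose values are sets of matrices, define
$$\operatorname{rad}_{\mathcal F}(E)=\inf_{\hat Q}\ \sup_{e\in E}\operatorname{dist}(\hat Q,\mathcal F(e)).$$
Let $\omega_\Theta(\eta)$ be the supremum of $\operatorname{rad}_{\mathcal S}(E)$ over all $E\subset\Theta$ of diameter at most $\eta$. The *gap* between two sets is the infimum of the distances between their points.

**Proposition 1.** Fix a class $\Theta$. The following hold for all classes $\Theta'\subset\Theta$. The constants in (a) and (b) do not depend on $\Theta'$.

(a) $R_t(\Theta')\le\omega_{\Theta'}(Ct^{-1/2})$ for $t\ge C$.

(b) If $\theta,\theta'\in\Theta'$ and $\|\theta-\theta'\|\le ct^{-1/2}$, then $R_t(\Theta')\ge\frac12\operatorname{gap}(\mathcal S(\theta),\mathcal S(\theta'))$.

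(c) If $\Theta'$ has nonempty interior, then $R_t(\Theta')\ge ct^{-1/2}$.

The proof is in Appendix B.

We say that $\mathcal F$ has *order $N$* at a point if $\operatorname{rad}_{\mathcal F}(E)\le C(\operatorname{diam}E)^{2/N}$ for all $E$ in some neighborhood of that point. If a bounded map has order $N$ at every point of a compact set, this bound holds for all subsets of that set, by the Lebesgue number lemma.

**Remark 2.** Take any cost of an admissible plant within $O(t^{-1/2})$ of the true one. It violates (2) by $O(t^{-1/2})$. The loss $\frac12\|B^\top PF-K\|^2$ used in [1] can therefore be made $O(1/t)$ uniformly on every class. The results below show that this does not make the cost accurate.

The difference matters for transfer. For the new plant $x_{i+1}=\frac12x_i+u_i$, the cost $Q$ is a smooth function of its optimal gain. Our lower bounds thus also apply to predicting the expert's gain on that plant.

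## IV. Single-Input Plants

### A. The Local Exponent

Let $m=1$, and put
$$V(z)=\operatorname{adj}(zI-F)B,\qquad \pi_\theta=|\det(zI-F)|^2\,\Pi_\theta .$$
By Lemma 1,
$$\mathcal S(\theta)=\{Q\succeq0:\ V^*QV=\pi_\theta\text{ on }\mathbb T\}. \tag{3}$$
Controllability gives $V(z)=M_\theta(1,z,\dots,z^{n-1})^\top$, with $M_\theta$ invertible and smooth in $\theta$. Up to this congruence, $\mathcal S(\theta)$ is the set of real positive semidefinite Gram matrices of $\pi_\theta$.

The function $\pi_\theta$ is a nonnegative trigonometric polynomial of degree at most $n-1$ that depends smoothly on $\theta$. It is *even*, meaning $\pi_\theta(\bar z)=\pi_\theta(z)$. By the Fejér–Riesz theorem, every such polynomial has a real positive semidefinite Gram matrix.

Call $\zeta\in\mathbb T$ a *zero of multiplicity $k$* if $\pi_\theta$ vanishes there to order $2k$. Equivalently, $Q^{1/2}V$ vanishes there to order $k$ for any $Q\in\mathcal S(\theta)$. Define
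$$N_\zeta=\begin{cases}4\lfloor (k-1)/2\rfloor,&\zeta=\pm1,\\ 2k-1,&\zeta\ne\pm1,\end{cases}\qquad N(\theta)=\max\{2,\ \max_\zeta N_\zeta\}.$$
The multiplicities sum to at most $n-1$, and non-real zeros come in conjugate pairs. Hence
$$N(\theta)\le N_n:=\max\{2,\ 4\lfloor n/2\rfloor-4\}.$$
If $\pi_\theta\equiv0$, set $N(\theta)=N_n$.

The behavior near one zero is captured by a model problem. Let $\mathcal P_k$ be the set of monic real polynomials of degree $2k$ that are nonnegative on $\mathbb R$. For $p\in\mathcal P_k$, let $\mathcal H(p)$ be the set of real matrices $H=(H_{ab})_{a,b=0}^k\succeq0$ with $\sum H_{ab}s^{a+b}=p(s)$.

**Proposition 2.** At $s^{2k}$, the map $\mathcal H$ has order $\max\{2,2k-1\}$. Its restriction to even polynomials has order $\max\{2,4\lfloor(k-1)/2\rfloor\}$.

The proof is in Appendix C. The main difficulty is the case of even polynomials with even $k$.

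### B. Exact Minimax Rate

**Theorem 1.** Let $m=1$ and $\theta_0\in\mathcal A$. For every sufficiently small compact neighborhood $\Theta$ of $\theta_0$,
$$R_t(\Theta)\asymp t^{-1/N(\theta_0)} .$$

*Proof.* Write $\pi_0=\pi_{\theta_0}$. Assume $\pi_0\not\equiv0$ until step (v).

**(i) Separating the zeros.** For a zero $\zeta$ of multiplicity $k$, substitute
$$z=\zeta\,\frac{1+\mathrm is}{1-\mathrm is},\qquad \pi_\zeta(z)=\frac{p_\zeta(s)}{(1+s^2)^k}. \tag{4}$$
This identifies real-valued trigonometric polynomials of degree at most $k$ with real polynomials of degree at most $2k$. Their Hermitian Gram matrices correspond by a fixed congruence.

We have $\pi_0=\pi_+\prod_\zeta\pi_\zeta$, with each $p_\zeta=s^{2k}$ and $\pi_+>0$ on $\mathbb T$. Let each $p_\zeta$ vary among monic polynomials, and let $\pi_+$ vary among trigonometric polynomials of the complementary degree.

The derivative of the product map is injective. Indeed, in a variation that it annihilates, the variation of $p_\zeta$ vanishes to order $2k$ at $0$ and has degree below $2k$. The dimensions agree, so every $\pi$ near $\pi_0$ has a unique nearby factorization, smooth in $\pi$.

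If $\pi\ge0$, all factors are nonnegative, because their zeros lie in disjoint arcs. If $\pi$ is even, uniqueness gives $p_{\bar\zeta}(s)=p_\zeta(-s)$. In particular, $p_{\pm1}$ is even.

**(ii) Upper bound.** The factor $\pi_+$ has a positive definite Gram matrix, so nearby factors have Gram matrices depending affinely on them. Multiplying sums of squares gives a multilinear map from Gram matrices of the factors to Hermitian Gram matrices of $\pi$. For even $\pi$, the real part of such a matrix is again a Gram matrix.

The radius for the product is therefore at most $C$ times the sum of the radii for the factors. By Proposition 2 and (3), $\mathcal S$ has order $N(\theta_0)$ at $\theta_0$. Proposition 1(a) gives the upper bound.

**(iii) Two hard polynomials.** If $N(\theta_0)=2$, the lower bound is Proposition 1(c). Otherwise choose $\zeta$ with $N_\zeta=N(\theta_0)$. We first treat two cases:

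- If $\zeta\ne\pm1$ and $k\ge2$, put $\nu=1$.
- If $\zeta=\pm1$ and $k\ge3$ is odd, put $\nu=2$.

In both cases $N_\zeta=2k-\nu$.

Choose a monic $g$ of degree $k-\nu-1$ with simple real roots of modulus at least $1$. Take $g$ even if $\nu=2$. For small $\rho>0$, define
$$f=s(s^\nu-\rho^\nu)g,\qquad e=s^{2\nu}+\rho^{2\nu},\qquad \tilde e=e+\rho^\nu-s^\nu .$$
Both $e$ and $\tilde e$ are positive at the roots $s_1=0,s_2,\dots,s_k$ of $f$. Put
$$S=\sum_{j=1}^k\frac{\sqrt{e(s_j)}}{|\dot f(s_j)|},\qquad \tilde S=\frac{\sqrt{\tilde e(0)}}{|\dot f(0)|}-\sum_{j=2}^k\frac{\sqrt{\tilde e(s_j)}}{|\dot f(s_j)|}.$$
At the $\nu+1$ small roots, $|\dot f|\asymp\rho^\nu$. The values of $e$ and $\tilde e$ there are at most $2\rho^{2\nu}$, except that $\tilde e(0)\ge\rho^\nu$. As $\rho\to0$, the first term of $\tilde S$ therefore diverges while all other terms stay bounded.

Fix $\rho$ with $\tilde S>S$. Then fix $\delta>0$ so small that
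$$p=f^2+\delta e,\qquad q=f^2+\delta\tilde e$$
are positive on $\mathbb R$. Both belong to $\mathcal P_k$, and both are even if $\nu=2$.

**(iv) Separating their cost sets.** In the factorization of $\pi_0$, replace $p_\zeta$ by $r^{2k}p(s/r)$. If $\zeta$ is not real, also replace $p_{\bar\zeta}$ by the reflection of this polynomial. Call the result $\pi_r$, and define $\tilde\pi_r$ from $q$ in the same way. Both are even and nonnegative, both tend to $\pi_0$ as $r\to0$, and
$$\|\pi_r-\tilde\pi_r\|\le Cr^{2k-\nu}.$$

Under (4), $\hat V(s)=(1-\mathrm is)^{n-1}V(z)$ is a polynomial in $s$. Its divided difference
$$d_r=\hat V[rs_1,\dots,rs_k]=\sum_j\frac{\hat V(rs_j)}{r^{k-1}\dot f(s_j)}$$
thus stays bounded as $r\to0$.

Take any $Q,\tilde Q\succeq0$ with $V^*QV=\pi_r$ and $V^*\tilde QV=\tilde\pi_r$. Then
$$\|Q^{1/2}\hat V(rs_j)\|=r^k\sqrt{\delta e(s_j)}\,(h+o(1)),$$
where $h>0$ comes from the other factors at $\zeta$. The same formula holds for $\tilde Q$ and $\tilde e$, with the same $h$. The triangle inequality gives
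$$\|Q^{1/2}d_r\|\le r\sqrt\delta\,(hS+o(1)),\qquad \|\tilde Q^{1/2}d_r\|\ge r\sqrt\delta\,(h\tilde S-o(1)).$$
Hence $d_r^*(\tilde Q-Q)d_r\ge cr^2$, and so $\|\tilde Q-Q\|\ge cr^2$.

Lemma 2 now gives two plants in $\Theta$ at distance $O(r^{N_\zeta})$. The gap between their cost sets is at least $cr^2-Cr^{N_\zeta}$. Since $N_\zeta\ge3$, taking $r^{N_\zeta}=ct^{-1/2}$ in Proposition 1(b) yields $R_t(\Theta)\ge ct^{-1/N_\zeta}$.

**(v) Remaining cases.** Suppose $\zeta=\pm1$ and $k\ge4$ is even. First replace $p_\zeta$ by $s^{2k-2}(s^2+a)$, with $a>0$ fixed and so small that the corresponding plant is interior to $\Theta$. Steps (iii) and (iv) then apply with multiplicity $k-1$ and give the exponent $2k-4=N_\zeta$.

Suppose $\pi_0\equiv0$. For the lower bound, start in the same way from $a|z-1|^{2n-2}$. For the upper bound, take a family of polynomials with diameter $\eta$ and supremum of norms $\sigma\le1$. If $\sigma\le2\eta$, all their Gram matrices are $O(\eta)$. Otherwise, divide by $\sigma$ and apply step (ii) on the compact set of even nonnegative polynomials with norm in $[\frac12,1]$. The radius is at most $C\sigma(\eta/\sigma)^{2/N_n}\le C\eta^{2/N_n}$. ∎

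## V. Multi-Input Plants

### A. When Learning Is Possible

**Definition 3.** A plant $\theta\in\mathcal A$ is *degenerate* if $\det\Pi_\theta\equiv0$ on $\mathbb T$ and $\mathcal S(\theta)$ has more than one element.

The first condition holds, for instance, when the expert penalizes fewer outputs than there are inputs. Degenerate plants require $2\le m<n$. Indeed, if $m=1$ and $\Pi_\theta\equiv0$, then $\mathcal S(\theta)=\{0\}$, and if $m=n$, then $\mathcal N=\{0\}$.

The next two lemmas are proved in Appendices D and E.

**Lemma 3.** Let $\varrho=\max_{z\in\mathbb T}\operatorname{rank}\Pi_\theta(z)$. Every minimizer and every maximizer of $\operatorname{tr}P$ over $\mathcal S(\theta)$ has rank $\varrho$. If $\varrho=m$ and $L^\top L$ is a minimizer with $L\in\mathbb R^{m\times n}$, then $zLG(z)$ is invertible for $|z|>1$ and at $z=\infty$.

**Lemma 4.** Let $\theta\in\mathcal A$ and $2\le m<n$. For a dense set of $L\in\mathbb R^{(m-1)\times n}$, the only positive semidefinite matrix in $L^\top L+\mathcal N$ is $L^\top L$.

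**Theorem 2.**

(a) If a class $\Theta$ contains no degenerate plant, then $R_t(\Theta)\to0$.

(b) If $\Theta$ is a neighborhood of a degenerate plant, then $\inf_tR_t(\Theta)>0$. This remains true if the learner only has to succeed on plants whose cost is unique.

Thus the cost can be learned uniformly on every class in an open set $U\subset\mathcal A$ if and only if $U$ contains no degenerate plant.

*Proof.* (a) By compactness and Proposition 1(a), it suffices to find, for each $\theta_0\in\Theta$, a matrix $Q_0$ such that $\operatorname{dist}(Q_0,\mathcal S(\theta))\to0$ as $\theta\to\theta_0$. If $\mathcal S(\theta_0)$ is a single point, Lemma 1(b) gives this.

Otherwise $\det\Pi_\theta\not\equiv0$ for all $\theta$ near $\theta_0$. Let $\theta_j\to\theta_0$. Let $L_j^\top L_j$ and $Q_0=L_0^\top L_0$ be minimizers as in Lemma 3. By Lemma 1(b), the $L_j$ are bounded, and any limit point $L$ satisfies $L^\top L\in\mathcal S(\theta_0)$.

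At $\theta_0$, put $W=zLG$ and $W_0=zL_0G$. Then $W^*W=W_0^*W_0=\Pi_{\theta_0}$ on $\mathbb T$, so $\det W\not\equiv0$. By Hurwitz's theorem, $W$ is invertible for $|z|>1$ and at infinity.

The rational matrix $O=WW_0^{-1}$ is unitary on $\mathbb T$, so it has no poles there. It is holomorphic and invertible outside $\mathbb T$. The identity $O(z)=(O(1/\bar z)^*)^{-1}$ excludes poles inside. Hence $O$ is constant, and controllability gives $L=OL_0$. Therefore $L_j^\top L_j\to Q_0$.

(b) Let $\theta_0$ be degenerate. By Lemma 3, $\mathcal S(\theta_0)$ contains distinct matrices $Q_1,Q_2$ of rank below $m$. To see this, take a minimizer and a maximizer of $\operatorname{tr}P$. If $\operatorname{tr}P$ is constant, any two elements will do.

Approximate $Q_1$ and $Q_2$ by matrices from Lemma 4. The images of the approximations under $\mathcal L_{\theta_0}$ tend to $\Pi_{\theta_0}$. Lemma 2 then gives two sequences of plants, both tending to $\theta_0$, whose unique costs tend to $Q_1$ and $Q_2$ respectively. Proposition 1(b) gives $R_t(\Theta)\ge\frac12\|Q_1-Q_2\|$ for every $t$. ∎

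### B. Positive Definite Costs

For $\lambda\in(0,1]$, let $\Theta_\lambda$ be the compact set of plants in $\Theta$ that have a cost $Q\succeq\lambda I$.

**Proposition 3.** For every class $\Theta$, $R_t(\Theta_\lambda)\le Ct^{-1/2}$ whenever $\Theta_\lambda\neq\emptyset$ and $t\ge C\lambda^{-2}$. If $m=n$, then $R_t(\Theta)\le Ct^{-1/2}$.

*Proof.* The affine map $Q\mapsto B^\top PF-K$ is smooth in $\theta$. Its linear part has kernel $\mathcal N$, whose dimension is constant, so its pseudoinverse is bounded on $\Theta$. Hence each $Q\in\mathcal S(\theta)$ lies within $C\|\theta-\theta'\|$ of a symmetric solution of (2) at $\theta'\in\Theta$.

That solution is positive semidefinite if $Q\succeq\lambda I$ and $C\|\theta-\theta'\|\le\lambda$. If $m=n$, it is the only symmetric solution, so it belongs to $\mathcal S(\theta')$. Now apply Proposition 1(a). ∎

## VI. Worst-Case Sample Complexity

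**Theorem 3.** Fix any $K\in\mathbb R^{m\times n}$ of full row rank.

(a) If $m=n$, then $R_t(\Theta)\asymp t^{-1/2}$ for every class with nonempty interior.

(b) If $m=1$, then $R_t(\Theta)\le Ct^{-1/N_n}$ for every class, and $R_t(\Theta)\asymp t^{-1/N_n}$ for some class.

(c) If $2\le m<n$, there is a class with $\inf_tR_t(\Theta)>0$.

(d) If $3\le m<n$, there is a class such that, for all small $\lambda$,
$$R_t(\Theta_\lambda)\asymp1\ \text{ for }t\le c\lambda^{-2},\qquad R_t(\Theta_\lambda)\asymp t^{-1/2}\ \text{ for }t\ge C\lambda^{-2}.$$

The classes in (b)–(d) can be arbitrarily small neighborhoods of one plant.

*Proof.* Part (a) follows from Propositions 3 and 1(c). The upper bound in (b) holds because the proof of Theorem 1 shows that $\mathcal S$ has order $N_n$ everywhere.

All remaining examples use one plant. With subscripts now denoting coordinates, let
$$Ax=(x_2,\dots,x_n,\tfrac12x_1)^\top,\qquad B=\begin{bmatrix}0\\ I_m\end{bmatrix}.$$
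This plant is controllable, and $A$ is stable and invertible. Every $Q\succeq0$ therefore has a stabilizing optimal gain. If that gain has full row rank, a fixed change of coordinates turns it into $K$. This affects only constants, and we suppress it.

**(i) Part (b).** Here $V=(1,z,\dots,z^{n-1})^\top$. Take $Q=bb^\top$ with $b^\top V=(z-1)^{n-1}$. The gain is nonzero, since a zero gain would give $\Pi_\theta\equiv0$. The plant has a zero of multiplicity $n-1$ at $1$, so $N(\theta)=N_n$. Apply Theorem 1.

**(ii) Part (c).** Take $Q=e_1e_1^\top$. Since $(A,e_1^\top)$ is observable, $P\succ0$, and the gain $B^\top PF$ has full row rank.

The condition $XB=0$ confines $X$ to its leading block of size $n-m$, and $A^\top XA$ is the same block shifted by one position. Thus every element of $\mathcal N$ has trace zero and is supported on the leading block of size $n-m+1$. Moreover, $e_1e_1^\top-e_2e_2^\top\in\mathcal N$.

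Hence $e_2e_2^\top$ is a second cost, while $\Pi_\theta$ has rank one. The plant is degenerate, and Theorem 2(b) applies to any compact neighborhood $\Theta$ of it.

**(iii) Part (d).** Keep this $\Theta$. For $y\in\{\frac14,\frac34\}$, define
$$x^\top Q_yx=y\Big(x_1+\frac{\sqrt{6\lambda}}{y}x_{n-1}\Big)^2+(1-y)\Big(x_2+\frac{\sqrt{6\lambda}}{1-y}x_n\Big)^2+\lambda\|x\|^2 .$$
Modulo $\mathcal N$, both matrices tend to $e_1e_1^\top$ as $\lambda\to0$. Their cross terms coincide, so they differ by $O(\lambda)$ modulo $\mathcal N$.

Since $m\ge3$, adding an element of $\mathcal N$ changes neither the last two rows nor the trace of the leading block. Let $Q\in Q_y+\mathcal N$ be positive semidefinite.

- If $y=\frac34$, the minor on the indices $\{1,n-1\}$ gives $Q_{11}\ge6\lambda/(9\lambda)=\frac23$.
- If $y=\frac14$, the minor on $\{2,n\}$ gives $Q_{22}\ge\frac23$. The trace then gives $Q_{11}\le\frac13+n\lambda$.

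Lemma 2 gives two plants in $\Theta_{c\lambda}$ at distance $O(\lambda)$ whose cost sets have gap at least $c$. After rescaling $\lambda$, Proposition 1(b) proves the lower bound for $t\le c\lambda^{-2}$.

For small $\lambda$, $\Theta_\lambda$ contains a fixed plant that is interior to $\Theta$ and has a positive definite cost. It also contains the perturbations of that plant used to prove Proposition 1(c), since these only increase the cost. Hence $R_t(\Theta_\lambda)\ge ct^{-1/2}$. The upper bounds follow from Lemma 1(b) and Proposition 3. ∎

**Remark 3.** In (b), the expert penalizes the $(n-1)$th difference of the first coordinate. For $n=4$ this is a discrete jerk penalty, and the best rate is already $t^{-1/4}$.

**Remark 4.** These are minimax statements, and the hard pairs of plants depend on $t$. A fixed plant with a positive definite cost can eventually be learned at rate $t^{-1/2}$. Part (d) shows how long the wait can be.

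## VII. Conclusion

The optimality equations of an LQR expert can always be fitted at the parametric rate, but recovering a cost can be much harder. With one input, the worst-case power of $1/\epsilon$ grows linearly in the state dimension. With several inputs, uniform learning is obstructed exactly by the degenerate plants. Two finer questions remain open: the local exponents of non-degenerate multi-input plants with no positive definite cost, and the sharp dependence on $\lambda$ when $m\le2$. We have also not studied the computational cost of the optimal estimators.

## Appendix

### A. Proof of Lemma 1

Put $D=B^\top PF-K$. For $z\in\mathbb T$ and $v\in\mathbb C^m$, let $x=G(z)v$, $u=v-Kx$, and $x_+=Fx+Bv=zx$. Expanding $x^*Qx+u^*u+x_+^*Px_+-x^*Px$ gives
$$G^*QG+(I-KG)^*(I-KG)=I+B^\top PB+DG+(DG)^*.$$
Since $B^\top PB=(D+K)F^{-1}B$,
$$\mathcal L_\theta Q-\Pi_\theta=DF^{-1}B+DG+(DG)^*.$$
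For $j\ge0$, the coefficient of $z^{-j-1}$ on the right is $DF^jB$. By controllability, the right side vanishes exactly when $D=0$.

Taking linear parts, the kernel of $\mathcal L_\theta$ consists of the matrices $X-F^\top XF$ with $B^\top XF=0$. This condition means $XB=0$, and then $F^\top XF=A^\top XA$. This proves (a).

For $Q\in\mathcal S(\theta)$,
$$\operatorname{tr}(KF^{-1}B)=\operatorname{tr}(B^\top PB)=\operatorname{tr}\big((Q+K^\top K)W_c\big),$$
where $W_c\succ0$ is the controllability Gramian of $(F,B)$. This gives local boundedness. The equations (2) pass to limits, so the graph is closed. Hence $\mathcal A$ is relatively closed in the open set of controllable plants with $A,F$ invertible and $F$ stable. This proves (b). ∎

### B. Proof of Proposition 1

By compactness and stability, $\|z_i\|\le C$ uniformly on $\Theta$.

We first check that i.i.d. probing is PE. For $i\ge1$, write $z_i=\bar z_i+\xi_i$, where $\bar z_i$ is a function of $z_{i-1}$ and $\xi_i=(w_{i-1},v_i-Kw_{i-1})$. The vector $\xi_i$ is centered, is independent of $z_0,\dots,z_{i-1}$, and has a fixed covariance $\Sigma\succ0$. Dropping $\bar z_i\bar z_i^\top$ bounds $\Lambda_t$ below by $\frac{t-1}t\Sigma$ plus an average of bounded martingale differences. Chebyshev's inequality gives the PE condition.

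(a) The least-squares estimate satisfies
$$\hat\theta-\theta=\Big(\frac1t\sum_{i<t}w_iz_i^\top\Big)\Lambda_t^{-1}.$$
The first factor has second moment at most $C/t$. Under a PE rule and for large $t$, we therefore have $\|\hat\theta-\theta\|\le\eta:=Ct^{-1/2}$ with probability at least $\frac34$.

Round $\hat\theta$ to the nearest point $\bar\theta$ of a finite $\eta$-net of $\Theta'$. On this event, the true plant belongs to
$$E=\{\theta'\in\Theta':\|\theta'-\bar\theta\|\le3\eta\}.$$
Return a matrix that attains $\operatorname{rad}_{\mathcal S}(E)\le\omega_{\Theta'}(6\eta)$ up to an arbitrarily small error.

(b) On any history possible under both plants, the two laws of the next state are translates by at most $C\|\theta-\theta'\|$. By Assumption 1, their Hellinger affinity is at least $1-C\|\theta-\theta'\|^2$.

The probing rule is the same under both plants. Integrating backwards in time, the affinity of the two trajectory laws is at least $1-Ct\|\theta-\theta'\|^2$. For small $c$, their total variation distance is therefore below $\frac12$. If $\epsilon$ is less than half the gap, the two success events are disjoint. They cannot both have probability at least $\frac34$ under their respective laws.

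(c) Start from an interior plant with cost $Q$. Keep $F$ fixed and replace $B$ by $B/(1+\eta)$. The new plant has the cost $(1+\eta)Q+\eta K^\top K$, so it is admissible for small $\eta>0$.

With the original $B$, the affine map $Q\mapsto B^\top PF$ equals $K$ on the old cost set and $(1+\eta)K$ on the new one. The gap is thus at least $c\eta$. Apply (b). ∎

### C. Proof of Proposition 2

For $k=1$, the Gram matrix is linear in $p$. For even polynomials with $k=2$, the identity
$$s^4+as^2+b=(s^2-a_-/2)^2+a_+s^2+(b-a_-^2/4),\qquad a_\pm=\max\{\pm a,0\},$$
gives a Lipschitz choice. We may therefore assume $k\ge2$ in the general case and $k\ge3$ in the even case.

**(i) Reduction.** In the general case, put $\phi=p$ and $J=\mathbb R$. In the even case, write $p(s)=\phi(s^2)$ and put $J=[0,\infty)$. Call $p$ *reduced* if $\phi$ has a multiple root in $J$.

In the general case, subtracting $\min_J\phi$ gives a nonnegative reduced polynomial. In the even case, subtract
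$$\min_J\phi+s^2\,\big(\min_{y\in J}\phi[0,y]\big)_+ .$$
If the inner minimum is negative, $\phi$ attains its minimum at some $y>0$. Otherwise the remainder is $y(\phi[0,y]-\min_J\phi[0,\cdot])$. Either way, the result is nonnegative and reduced.

The subtracted coefficients are nonnegative, are Lipschitz in $p$, and vanish at $s^{2k}$. They can be added back to $H_{00}$ and $H_{11}$. It thus suffices to treat a set $E$ of reduced polynomials of diameter at most $\eta$, with all roots in the closed unit disk.

**(ii) An averaged Gram matrix.** Write $p=\prod_{j=1}^k((s-\alpha_j)^2+\beta_j^2)$ with $\beta_1\ge\dots\ge\beta_k\ge0$. For $\sigma\in\{\pm1\}^k$, let $h_\sigma$ be the coefficient vector of $\prod_j(s-\alpha_j-\mathrm i\sigma_j\beta_j)$. Then $H^\sigma=\operatorname{Re}h_\sigma h_\sigma^*$ belongs to $\mathcal H(p)$, and
$$\sum H^\sigma_{ab}s^a\tilde s^b=\operatorname{Re}\prod_j\big[(s-\alpha_j)(\tilde s-\alpha_j)+\beta_j^2+\mathrm i\sigma_j\beta_j(s-\tilde s)\big]. \tag{5}$$
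The average $H^0(p)\in\mathcal H(p)$ of these matrices satisfies
$$\sum H^0_{ab}s^a\tilde s^b=\prod_j\big[(s-\alpha_j)(\tilde s-\alpha_j)+\beta_j^2\big]. \tag{6}$$

Let $d_p(\xi)$ be the distance from $\xi\in\mathbb C$ to the nearest root of $p$. Suppose that
$$|q/p-1|\le C\big[(\rho/d_p)^3+(\rho/d_p)^{2k}\big]\quad\text{for }|\xi|\le2, \tag{7}$$
and that the same holds with $p$ and $q$ exchanged. We claim that $\|H^0(p)-H^0(q)\|\le C\rho^2$.

Fix $s,\tilde s\in\{3,\dots,k+3\}$. Choose a smooth $f$, supported in $|\xi|<2$, that equals
$$\tfrac12\log\big[(s-\operatorname{Re}\xi)(\tilde s-\operatorname{Re}\xi)+(\operatorname{Im}\xi)^2\big]$$
on the closed unit disk. The logarithm of (6) is the sum of $f$ over all $2k$ roots of $p$. By Green's formula, this sum is the area integral $\frac1{2\pi}\int\Delta f\,\log|p|$.

The values of (6) on this grid are bounded and determine $H^0$ linearly. Hence
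$$\|H^0(p)-H^0(q)\|\le C\int_{|\xi|\le2}\big|\log|p/q|\big|.$$
The integrand is at most $\log(1+|q/p-1|)+\log(1+|p/q-1|)$. Using (7) and summing over the roots bounds the integral by
$$C\rho^2\int_{\mathbb C}\log\big(1+C|\xi|^{-3}+C|\xi|^{-2k}\big).$$
The last integral is finite, which proves the claim.

**(iii) Hölder estimates.** Let reduced $p,q$ correspond to $\phi,\psi$, of degree $l$, with multiple roots $a,b\in J$ respectively. Suppose $\|p-q\|\le\eta$. The difference $\psi-\phi$ is nonnegative at $a$ and nonpositive at $b$, so it vanishes between them. Thus
$$|\psi-\phi|(y)\le C\eta\max\{|y-a|,|y-b|\}\quad\text{for complex }|y|\le4 .$$
Since $|\dot\phi(b)|\le C\eta$, the point $b$ lies within $C\eta^{1/(l-1)}$ of a root of $\dot\phi$. By the Gauss–Lucas theorem, that root is in the convex hull of the roots of $\phi$.

Let $D(y)$ be the distance from $y$ to the farthest root of $\phi$. Then $|\psi-\phi|\le C\eta(D+\eta^{1/(l-1)})$ and $|\phi|\ge Dd_\phi^{\,l-1}\ge d_\phi^{\,l}$. Therefore
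$$|\psi/\phi-1|\le C\big(\eta\,d_\phi^{-(l-1)}+\eta^{l/(l-1)}d_\phi^{-l}\big).$$

In the general case $l=2k$, and (7) holds with $\rho=\eta^{1/(2k-1)}$. This proves the first assertion.

In the even case $l=k$ and $d_\phi(\xi^2)\ge d_p(\xi)^2$. So (7) holds with $\rho=\eta^{1/(2k-2)}$, and
$$\|H^0(p)-H^0(q)\|\le C\|p-q\|^{1/(k-1)}. \tag{8}$$
This proves the second assertion for odd $k$.

From now on all polynomials are even, $k\ge4$ is even, and $\mu=1/(k-2)$. We must show that $\operatorname{rad}_{\mathcal H}(E)\le C\eta^\mu$.

**(iv) Rescaling.** On reduced polynomials, $H^0$ is $\mu$-Hölder near every $p_0\ne s^{2k}$. There are two cases.

- If $\phi_0$ vanishes at $0$ to order at most $k-2$, every root of $p_0$ has multiplicity at most $\max\{k,2k-4\}=2k-4$. Nearby polynomials satisfy $|p|\ge c\,d_p^{2k-4}$ for $|\xi|\le2$. So (7) holds with $\rho=\|p-q\|^{1/(2k-4)}$.
- Otherwise $\phi_0=y^{k-1}(y+a_0)$ with $a_0>0$. Nearby polynomials factor smoothly as $\phi_1(y)(y+a)$, where $\phi_1$ is reduced and has degree $k-1$. Apply (8) to $\phi_1$ and use the product form (6).

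Let $r\le1$ be the supremum of the moduli of the roots of members of $E$. We may assume $r>0$. Put $\bar p(s)=r^{-2k}p(rs)$. Gram matrices of $p$ and $\bar p$ correspond by
$$H_{ab}=r^{2k-a-b}\bar H_{ab}. \tag{9}$$
The rescaled set has diameter at most $\bar\eta=\eta r^{-2k}$. It contains some $\bar p_*$ with a root of modulus at least $\frac12$. The reduced polynomials with such a root, and with all roots in the closed unit disk, form a compact set that omits $s^{2k}$. Hence
$$\|H^0(\bar p)-H^0(\bar p_*)\|\le C\bar\eta^\mu\quad\text{for all }p\in E. \tag{10}$$
Since $2k\mu\le4$, we have $r^4\bar\eta^\mu\le\eta^\mu$. By (9), an estimate like (10) therefore suffices for all entries with $a+b\le2k-4$. The entry $\tau(H):=H_{k-1,k-1}$ needs a further argument.

**(v) A three-point inequality.** Let $h=k/2\ge2$ and $\psi=\prod_{j=1}^h(y^2+a_jy+b_j)$, with each factor nonnegative on $[0,\infty)$. Put $a=\max\{0,a_1,\dots,a_h\}$. We claim that
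$$\psi[-w,0,y]\ge2^{-h-1}(w-a)^{k-2}\quad\text{for }w>a,\ y\ge0. \tag{11}$$

By continuity, assume $y>0$. Put $u_j=w(w-a_j)>0$, $v_j=y(y+a_j)\ge-b_j$, and $B_j=\prod_{i\ne j}b_i$. Then
$$\psi(-w)-\psi(0)\ge\sum_ju_jB_j+\prod_ju_j,$$
$$\psi(y)-\psi(0)\ge-\sum_j(v_j)_-B_j+\prod_j(v_j)_+ .$$
The first bound follows by expansion. So does the second if all $v_j\ge0$, and otherwise it follows from the Weierstrass product inequality.

Since $u_j/w+v_j/y=w+y>0$, we have $u_j/w\ge(v_j)_-/y$. Consequently,
$$\begin{aligned}(y+w)\,\psi[-w,0,y]&=\frac{\psi(-w)-\psi(0)}w+\frac{\psi(y)-\psi(0)}y\\ &\ge w^{h-1}\prod_j(w-a_j)+y^{h-1}\prod_j(y+a_j)_+ .\end{aligned}$$
The first term has $k-1$ factors, each at least $w-a$. If $y\le w$, or if some $a_j\le-y/2$, one of these factors is at least $(y+w)/2$. In the remaining case, the second term is at least $2^{-h}y^{k-1}$ and $y>w$. Each case gives (11).

**(vi) A nearly common value of $\tau$.** Evenness gives $\sum\alpha_j=0$. Hence $\tau(H^\sigma)=(\sum\sigma_j\beta_j)^2$, and $\tau^0(p):=\tau(H^0)=\sum\beta_j^2$. Put $\tau^-(p)=\min_\sigma\tau(H^\sigma)$. We claim that
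$$\tau^-(p)\le\tau^0(q)+C\eta^\mu\quad\text{for all }p,q\in E. \tag{12}$$

Let $-w$ be the most negative real root of $\phi$, with $w=0$ if there is no negative root. The roots of $p$ in the open upper half-plane and off the imaginary axis come in pairs $\pm\alpha+\mathrm i\beta$. Give each pair opposite signs. Give the roots on the imaginary axis alternating signs, in decreasing order of size. This shows that $\tau^-(p)\le w$.

The polynomial $\psi$ corresponding to $q$ has even degree and is nonnegative on $[0,\infty)$, so it factors as in step (v). The quartic $s^4+a_js^2+b_j$ has roots $\alpha\pm\mathrm i\beta$ and $-\alpha\pm\mathrm i\tilde\beta$. Thus $a_j=\beta^2+\tilde\beta^2-2\alpha^2$, and $a\le\tau^0(q)$. If $w\le a$, (12) follows.

Otherwise let $y_0\ge0$ be a multiple root of $\phi$. The divided difference $\phi[-w,0,y_0]$ equals $-\phi(0)/(wy_0)\le0$ if $y_0>0$, and equals $0$ if $y_0=0$. Hence $\psi[-w,0,y_0]\le C\eta$. By (11), $w\le a+C\eta^\mu$, which proves (12).

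**(vii) Correcting $\tau$.** Apart from the product (6), each term in the expansion of (5) contains at least two of the factors $\mathrm i\sigma_j\beta_j(s-\tilde s)$. So $\|H^\sigma-H^0\|\le C\beta_1\beta_2$. Averaging over the signs with $\sigma_1=-\sigma_2$ gives $\tau^0-\tau^-\ge2\beta_1\beta_2$.

Move along the segment from $H^0$ to a minimizing $H^\sigma$. Every value $\tau\in[\tau^-,\tau^0]$ is then attained by a Gram matrix within $C(\tau^0-\tau)$ of $H^0$. We apply this fact to $\bar p$.

Put $\tau^*=\inf_E\tau^0$ and $\tau_p=\max\{\tau^*,\tau^-(p)\}$. By (12) and (10),
$$0\le\tau_p-\tau^*\le C\eta^\mu,\qquad 0\le\tau^0(p)-\tau_p\le Cr^2\bar\eta^\mu .$$
Thus some $\bar H\in\mathcal H(\bar p)$ has $\tau(\bar H)=\tau_p/r^2$ and lies within $C\bar\eta^\mu$ of $H^0(\bar p_*)$.

Set its entries with odd $a+b$ to zero. This averages it with its reflection under $s\mapsto-s$, so it remains in $\mathcal H(\bar p)$. Undo the scaling by (9) to obtain $H\in\mathcal H(p)$. As $p$ ranges over $E$:

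- The entries with $a+b\le2k-4$ vary by at most $Cr^4\bar\eta^\mu\le C\eta^\mu$.
- The entry $H_{k-1,k-1}=\tau_p$ varies by at most $C\eta^\mu$.
- So does $H_{k,k-2}$, because $2H_{k,k-2}+\tau_p$ is a coefficient of $p$.
- The remaining entries are $0$ or $H_{kk}=1$.

Hence $\operatorname{rad}_{\mathcal H}(E)\le C\eta^\mu$. ∎

### D. Proof of Lemma 3

Write $Q=L^\top L\in\mathcal S(\theta)$ with $L$ of full row rank. Suppose $aLG(z)=0$ for a row vector $a\ne0$ and a point $z$ outside $\mathbb T$ and the spectrum of $F$.

Put $\xi=aL(zI-F)^{-1}\ne0$ and $X=\operatorname{Re}\xi^*\xi$. Then $XB=0$ and $\xi F=z\xi-aL$. For real $x$,
$$x^\top(X-F^\top XF)x=(1-|z|^2)|\xi x|^2+2\operatorname{Re}\big(\overline{z\xi x}\;aLx\big)-|aLx|^2 .$$
Multiply by a number $\delta$ with the sign of $1-|z|^2$. Completing the square bounds the result below by $-C|\delta|\,\|Lx\|^2$. For small $|\delta|$, we therefore have $Q+\delta(X-F^\top XF)\in\mathcal S(\theta)$, and $P$ changes by $\delta X$.

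Thus $Q$ is not a maximizer if $|z|<1$, and it is not a minimizer if $|z|>1$. If $aLB=0$, the choice $\xi=aL$ and $\delta<0$ shows in the same way that $Q$ is not a minimizer.

On $\mathbb T$, $\operatorname{rank}LG=\operatorname{rank}\Pi_\theta$. Hence $\operatorname{rank}Q\ge\varrho$, and the rational matrix $LG$ has rank at most $\varrho$ everywhere. If $\operatorname{rank}Q>\varrho$, a vector $a$ as above exists at every $z$, so $Q$ is neither a minimizer nor a maximizer. The invertibility assertion follows from the previous paragraph. ∎

### E. Proof of Lemma 4

Let $\mathcal V_z=\{x\in\mathbb C^n:(zI-F)x\in\operatorname{im}B\}$ and $\mathcal V_\infty=\operatorname{im}B$. By controllability, these subspaces have dimension $m$ and vary holomorphically over the Riemann sphere. On $\mathbb T$, $\mathcal V_z=\operatorname{im}G(z)$.

For each $z$, the complex $(m-1)\times n$ matrices that fail to map $\mathcal V_z$ onto $\mathbb C^{m-1}$ form a variety of codimension two. The union of this one-parameter algebraic family lies in a proper algebraic set. Hence a dense set of real matrices $L$ maps every $\mathcal V_z$ onto $\mathbb C^{m-1}$. Fix such an $L$.

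Let $Q\succeq0$ satisfy $G^*QG=G^*L^\top LG$ on $\mathbb T$. Each row $\ell$ of $Q^{1/2}$ vanishes on $\mathcal V_z\cap\ker L$ for $z\in\mathbb T$. By analytic continuation, it does so for every $z$.

Therefore $\ell=a(z)L$ on $\mathcal V_z$, where the row $a(z)$ is holomorphic on the sphere and hence constant. Controllability gives $\ell=aL$. It follows that $Q=L^\top ML$ for some matrix $M$. Finally, $(LG)^*(M-I)LG=0$ and $LG$ has full row rank on $\mathbb T$, so $M=I$. ∎
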